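# The exact momentum range of heavy-ball-based relaxed optimal thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed optimal $k$-thresholding reconstructs a sparse signal by letting the residual decide which entries of an iterate are kept. Sun, Zhou and Zhao combined it with the heavy-ball method and proved error bounds for the resulting algorithms, HBROT$\omega$ and HBROTP$\omega$, under the restricted isometry property (RIP). Their hypotheses force the step size $\alpha$ into $(2/3,4/3)$ and the momentum $\beta$ below $1/4$. We determine all parameters for which such a theorem is true. For $k\ge2$, HBROT$\omega$ has an RIP guarantee if and only if $\beta<(1+\sqrt\alpha)^2$, while HBROTP$\omega$ has one for all $\alpha>0$ and $\beta\ge0$. For both algorithms we find the optimal RIP bound up to a factor independent of $\beta$ and $k$. The error bounds allow noise and cover every case of the earlier theorem.

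## 1 Introduction

Many tasks in signal and image processing require the reconstruction of a sparse or compressible vector $x\in\mathbb R^n$ from measurements
$$y=Ax+\nu,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\nu$ is noise. A standard model for this sparse linear inverse problem is
$$\min_u\{\|y-Au\|_2^2:\ \|u\|_0\le k\}.$$
Algorithms for it are usually analysed through the restricted isometry constants $\delta_s$ of Candès and Tao [4].

Hard thresholding methods [2, 6] keep the $k$ largest entries of a gradient step. Zhao [15] proposed to select the entries by minimizing the residual, and relaxed this selection to a convex problem called data compression. Zhao and Luo [16] analysed the algorithms that perform $\omega$ compressions per iteration.

Sun, Zhou and Zhao [13] added Polyak's heavy-ball term [10] and obtained HBROT$\omega$ and its pursuit version HBROTP$\omega$. Their main result [13, Theorem 2] is a geometric error bound. For $\omega=1$ it requires $\delta_{3k}$ to be below about $0.2118$ and $0.2079$, respectively. However small $\delta_{3k}$ is, it also requires $2/3<\alpha<4/3$ and $\beta<1/4$ (see Remark 1). This excludes both pairs used in their experiments, $(\alpha,\beta)=(5,0.2)$ and $(1,0.8)$. Momentum and memory have been analysed for other thresholding methods [9, 12, 14], but we know of no published result that identifies the admissible momenta for these two algorithms.

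Let $\delta^*$ and $\delta^\sharp$ be the largest bounds on $\delta_{3k}$ that guarantee recovery by HBROT$\omega$ and HBROTP$\omega$ from all $k$-sparse initial points (Definition 2). We prove the following for $k\ge2$, $\alpha>0$ and $\omega\ge1$.

- $\delta^*>0$ if and only if $\beta<(1+\sqrt\alpha)^2$.
- In this range, $\delta^*$ has order $1$ for $\beta\le1$ and order $\beta^{-L/2}$ for $\beta>1$. Here $L=L(\alpha,\beta)$ is an explicit integer.
- $\delta^\sharp$ has order $1/(1+\beta)$ for all $\beta\ge0$.

The implied constants depend only on $\alpha$ and $\omega$. The guarantees are in Theorem 2 and the matching counterexamples are in Theorem 3. Theorem 1 gives larger constants near $(\alpha,\beta)=(1,0)$ and applies whenever [13, Theorem 2] does.

The range for HBROT$\omega$ is larger than the region $\beta<1$, $\alpha<2(1+\beta)$ in which the plain heavy-ball method converges for the identity Hessian. The reason is that a compression can shrink an entry, and so it removes overshoot. We show that the errors obey, up to a small perturbation, a second-order recursion clipped at zero. We then use the sign of the momentum term in this recursion, which the triangle inequality in [13] discards.

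Several ingredients have precedents. Comparing each compression with the restriction to the true support comes from [16]. Averaging over sparse vectors is in the spirit of Cai and Zhang [3] and of the $k$-support norm [1]. The stabilizing effect of saturation on second-order recursions is classical for digital filters [5]. Cycles were used to disprove convergence of the smooth heavy-ball method in [7, 8].

Section 2 contains the notation, basic inequalities and algorithms. Section 3 studies the compressions within one iteration. Section 4 proves the error bounds, and Section 5 proves their sharpness.

## 2 Preliminaries and algorithms

### 2.1 Notation

Let $N=\{1,\dots,n\}$, and write $\|\cdot\|$ for the Euclidean norm. For $W\subseteq N$, the complement is $\overline W$, and $z_W$ agrees with $z$ on $W$ and vanishes elsewhere. The set $\mathcal L_k(z)$ indexes $k$ entries of largest magnitude, and $\mathcal H_k(z)=z_{\mathcal L_k(z)}$. The entrywise product is $\circ$, the vector of ones is $\mathbf e$, and
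$$\mathcal P^k=\{w:\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\}.$$

As in [13, Theorem 2], we assume $m<n$ and $n>3k$. For the model (1.1) put $S=\mathcal L_k(x)$ and $\nu'=\nu+Ax_{\overline S}$, so that $|S|=k$ and $y=Ax_S+\nu'$.

### 2.2 Definitions and basic inequalities

**Definition 1** [4]. The constant $\delta_s$ is the least nonnegative number such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta_s\|z\|^2$ for all $s$-sparse $z$.

We abbreviate
$$\delta=\delta_{3k},\qquad E=I-A^TA,\qquad \tau=\sqrt{1+\delta}\,\|\nu'\|,\qquad \varphi=\frac{1+\sqrt5}2 .$$

**Lemma 1** [6]. *If $|W\cup\operatorname{supp}(z)|\le3k$, then $\|(Ez)_W\|\le\delta\|z\|$. If $|W|\le3k$, then $\|(A^T\nu')_W\|\le\tau$.*

**Lemma 2** ([11]; see also [17, Lemma 2.2]). *If $z$ is $k$-sparse, then $\|\mathcal H_k(v)-z\|\le\varphi\|v-z\|$ for every $v$.*

**Lemma 3** [6]. *Let $\delta<1$ and $|T|\le k$, and let $z^*$ minimize $\|y-Az\|$ over the vectors supported in $T$. Then*
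$$\|(z^*-x_S)_T\|\le\delta\|z^*-x_S\|+\tau,\qquad 
\|z^*-x_S\|\le\frac{\|x_{S\setminus T}\|}{\sqrt{1-\delta_{2k}^2}}+\frac{\tau}{1-\delta}.$$

The next observation provides spare coordinates for the constraint $\mathbf e^Tw=k$.

**Lemma 4.** *If $\delta<1/2$, then $n>4k$.*

*Proof.* Suppose $n\le4k$. Since $m<n$, there is $z\ne0$ with $Az=0$. For $T=\mathcal L_{3k}(z)$ we have $\|z_{\overline T}\|^2\le\|z_T\|^2/3$. Therefore
$$(1-\delta)\|z_T\|^2\le\|Az_T\|^2=\|Az_{\overline T}\|^2\le\tfrac13(1+\delta)\|z_T\|^2,$$
which gives $\delta\ge1/2$. $\square$

### 2.3 Algorithms

**HBROT$\omega$ and HBROTP$\omega$** [13]. Fix $\alpha>0$, $\beta\ge0$, an integer $\omega\ge1$ and $k$-sparse points $x^0,x^1$. For $p=1,2,\dots$ perform three steps.

- **S1.** Set $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})$.
- **S2.** Set $v^0=u^p$. For $j=1,\dots,\omega$, let $w^{(j)}$ minimize $\|y-A(v^{j-1}\circ w)\|$ over $w\in\mathcal P^k$, and set $v^j=v^{j-1}\circ w^{(j)}$.
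- **S3.** Set $x^\sharp=\mathcal H_k(v^\omega)$. In HBROT$\omega$, $x^{p+1}=x^\sharp$. In HBROTP$\omega$, $x^{p+1}$ minimizes $\|y-Az\|$ over the vectors supported in $T_{p+1}=\operatorname{supp}(x^\sharp)$.

All results below hold for every choice of minimizers and every way of breaking ties. Put
$$a=1+\beta-\alpha,\qquad h^p=x^p-x_S,\qquad \rho_p=\delta\|h^p\|+\tau,\qquad R=\max\{\|h^0\|,\|h^1\|\}.$$
Step S1 can be written as
$$u^p-x_S=ah^p-\beta h^{p-1}+r^p,\qquad r^p=\alpha(Eh^p+A^T\nu').\tag{2.1}$$
By Lemma 1,
$$\|(r^p)_W\|\le\alpha\rho_p\quad\text{whenever }|W\setminus S|\le k.\tag{2.2}$$

## 3 Analysis of the data compressions

For $u\in\mathbb R^n$ define
$$\mathcal B(u)=\{u\circ w:\ 0\le w\le\mathbf e\},\qquad \Pi(u)_i=\operatorname{median}\{0,u_i,(x_S)_i\}.$$
The vector $\Pi(u)$ is supported in $S$ and is the Euclidean projection of $x_S$ onto the box $\mathcal B(u)$. The main aim of this section is to show that $x^\sharp$ is close to $\Pi(u^p)$, even when $u^p$ is far from $x_S$.

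The vectors $v^j$ need not be sparse, so we measure them in the norm
$$\|f\|_*=\inf\Big\{\sum_l\|f_l\|:\ f=\sum_lf_l,\ \ |\operatorname{supp}(f_l)\setminus S|\le k\Big\},$$
where the sums are finite. It equals $\|f\|$ when $|\operatorname{supp}(f)\setminus S|\le k$. Applying Lemma 1 term by term gives
$$|\langle f,Ef'\rangle|\le\delta\|f\|_*\|f'\|_*,\qquad|\langle\nu',Af\rangle|\le\tau\|f\|_*.\tag{3.1}$$

Every $w$ with $0\le w\le\mathbf e$ and $\mathbf e^Tw\le k$ is a convex combination of binary vectors with at most $k$ ones. For $j\ge1$ we have $v^j=u^p\circ w$ with such a $w$, because the product of the weights is at most $w^{(1)}$. By convexity of the norm,
$$\|f+(v^j)_J\|_*^2\le\|f\|^2+\|\mathcal H_k((u^p)_J)\|^2\quad\text{if }j\ge1,\ \operatorname{supp}(f)\subseteq S,\ J\subseteq\overline S.\tag{3.2}$$

**Lemma 5.** *Let $z$ be supported in $S$ and satisfy $\langle x_S-z,z-v\rangle\ge0$ for all $v\in\mathcal B(u^p)$. Fix $b\ge0$, and for $v\in\mathcal B(u^p)$ define*
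$$M(v)=\big(\|v-z\|^2+2\langle x_S-z,z-v\rangle+b^2\big)^{1/2}.$$
*Suppose that $\mu\ge1$, $\mu\delta<1$, and $\|v^j-z\|_*^2\le\mu M(v^j)^2$ for $1\le j\le\omega$. Put*
$$t=\sqrt{\frac{1+\delta}{1-\mu\delta}},\qquad G=\delta\|x_S-z\|+\tau.$$
*Then, for every $\widehat w\in\mathcal P^k$ with $|\operatorname{supp}(\widehat w)\setminus S|\le k$,*
$$\|x^\sharp-z\|\le\varphi\,t^\omega\Big[M(u^p\circ\widehat w)+2\omega\sqrt{\frac{\mu}{1-\mu\delta}}\;G\Big].$$

*Proof.* For $v\in\mathcal B(u^p)$ let $f=v-z$ and $\Psi(v)=\|y-Av\|^2-\|y-Az\|^2+b^2$. Expanding the squares gives
$$\Psi(v)=M(v)^2-\langle f,Ef\rangle+2\langle x_S-z,Ef\rangle-2\langle\nu',Af\rangle .$$
Hence, by (3.1),
$$|\Psi(v)-M(v)^2|\le\delta\|v-z\|_*^2+2G\|v-z\|_*.\tag{3.3}$$

Let $\widehat v^0=u^p\circ\widehat w$ and $M_0=M(\widehat v^0)$. For $j\ge1$ let $\widehat v^j=(v^j)_S$ and $M_j=M(v^j)$. Since $z$ and $x_S$ are supported in $S$,
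$$\|\widehat v^j-z\|_*=\|\widehat v^j-z\|\le M(\widehat v^j)\le M_j\qquad(j\ge0).$$
The vector $\widehat v^j$ is a feasible outcome of compression $j+1$, so $\Psi(v^{j+1})\le\Psi(\widehat v^j)$. Applying (3.3) to both sides yields
$$(1-\mu\delta)M_{j+1}^2-2\sqrt\mu\,GM_{j+1}\le(1+\delta)M_j^2+2GM_j .$$

Set $g=\sqrt\mu\,G/(1-\mu\delta)$. Because $t\sqrt\mu\ge1$, the last inequality implies $(M_{j+1}-g)^2\le(tM_j+g)^2$. Thus $M_{j+1}\le tM_j+2g$, and so
$$M_\omega\le t^\omega(M_0+2\omega g/t).$$
Finally, $g/t\le\sqrt{\mu/(1-\mu\delta)}\,G$, and Lemma 2 gives $\|x^\sharp-z\|\le\varphi M_\omega$. $\square$

We apply this with two different reference points $z$.

**Lemma 6.** *The following hold at every iteration $p\ge1$ of either algorithm.*

*(i) If $\delta<1$ and $\kappa=\varphi\big(\frac{1+\delta}{1-\delta}\big)^{\omega/2}$, then*
$$\|x^\sharp-x_S\|\le\kappa\Big(|a|\,\|h^p\|+\beta\|h^{p-1}\|+\alpha\rho_p+\frac{2\omega\tau}{\sqrt{1-\delta}}\Big).$$

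*(ii) If $\delta\le1/(16\omega)$, then*
$$\|x^\sharp-\Pi(u^p)\|\le3\alpha\rho_p+8\omega\big(\delta\|x_S-\Pi(u^p)\|+\tau\big).$$

*Proof.* (i) Take $z=x_S$, $b=\|\mathcal H_k((u^p)_{\overline S})\|$, $\mu=1$ and $\widehat w=\mathbf e_S$. The hypothesis of Lemma 5 follows from (3.2) with $J=\overline S$. Moreover, $M(u^p\circ\widehat w)=\|(u^p-x_S)_W\|$ for a set $W$ with $|W\setminus S|\le k$. Now use (2.1) and (2.2).

(ii) Take $z=\Pi(u^p)$, $b=\alpha\rho_p$ and $\mu=3$. The sign condition on $z$ is the variational inequality of the projection. Let $U=S\cup\operatorname{supp}(x^p)\cup\operatorname{supp}(x^{p-1})$. On $\overline U$ we have $u^p=r^p$, so $\|\mathcal H_k((u^p)_{\overline U})\|\le b$ by (2.2).

Split $U\setminus S$ into disjoint sets $U_1,U_2$ of size at most $k$. For $f=v^j-z$, inequality (3.2) with $J=\overline U$ gives
$$\|f\|_*\le(\|f_S\|^2+b^2)^{1/2}+\|f_{U_1}\|+\|f_{U_2}\|\le\sqrt3\,M(v^j).$$

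By Lemma 4 there is a set $J'\subseteq\overline U$ with $|J'|=k$. For $i\in S$ choose $\widehat w_i\in[0,1]$ with $u^p_i\widehat w_i=z_i$. Spread the remaining weight $k-\sum_{i\in S}\widehat w_i$ evenly over $J'$, and set the other weights to zero. Then $\widehat w\in\mathcal P^k$ and $u^p\circ\widehat w-z=(u^p\circ\widehat w)_{J'}$. This vector is orthogonal to $x_S-z$ and has norm at most $b$, so $M(u^p\circ\widehat w)\le\sqrt2\,b$.

Since $1-3\delta\ge13/16$, we have $t^2\le1+4/(13\omega)$. Hence $\varphi t^\omega\le\varphi\exp(2/13)<2$, and also $\sqrt{3/(1-3\delta)}<2$. Lemma 5 gives the bound $2\sqrt2\,b+8\omega G$, which proves (ii). $\square$

## 4 Analysis of HBROT$\omega$ and HBROTP$\omega$

Part (i) of Lemma 6 is enough for small momentum. Let $\sigma=1$ for HBROT$\omega$ and $\sigma=\sqrt{1-\delta_{2k}^2}$ for HBROTP$\omega$.

**Theorem 1.** *Suppose $\delta<1$ and $\kappa(|a|+\alpha\delta+\beta)<\sigma$. Put*
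$$b_1=\frac{\kappa(|a|+\alpha\delta)}\sigma,\qquad b_2=\frac{\kappa\beta}\sigma,\qquad b_3=\frac\kappa\sigma\Big(\alpha+\frac{2\omega}{\sqrt{1-\delta}}\Big)+\frac1{1-\delta}.$$
*Then there is $\theta\in(0,1)$ with $\theta^2\ge b_1\theta+b_2$, and for every such $\theta$,*
$$\|x^p-x_S\|\le\theta^{p-1}R+\frac{b_3\tau}{1-b_1-b_2}\qquad(p\ge0).$$

*Proof.* Such a $\theta$ exists because $b_1+b_2<1$. Lemma 6(i) gives
$$\|h^{p+1}\|\le b_1\|h^p\|+b_2\|h^{p-1}\|+b_3\tau .$$
For HBROTP$\omega$ this step also uses Lemma 3 and $\|x_{S\setminus T_{p+1}}\|\le\|x^\sharp-x_S\|$. The claim holds for $p=0,1$ and follows by induction. $\square$

**Remark 1.** The hypotheses of [13, Theorem 2] use certain numbers $t_k,\xi\ge1$ and
$$d_0=t_k(\omega\xi+1),\quad d_1=t_k(2\omega\delta+\delta_{2k})+\delta,\quad d_2=t_k[\xi(\omega-1)+1]\frac{2\omega\delta+\delta_{2k}}{2(\omega-1)\delta+\delta_{2k}}.$$
As shown in the proof of that theorem, they imply $d_1<1$ and $(d_0+1)|a|+d_1\alpha+(d_2+1)\beta<\sigma$. Here $d_0\ge2$, $d_1\ge(2\omega+1)\delta$ and $d_2\ge\omega\frac{2\omega+1}{2\omega-1}\ge3$. Consequently
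$$\delta<\frac1{2\omega+1},\qquad 3|a|+3\alpha\delta+4\beta<\sigma .$$
In particular $\beta<1/4$ and $|\alpha-1|\le|a|+\beta<1/3$. Also $\kappa<\varphi(1+1/\omega)^{\omega/2}<3$, so Theorem 1 applies whenever [13, Theorem 2] does. For $\omega=\alpha=1$ and $\beta=0$, it allows $\delta\le0.40$ for HBROT$\omega$ and $\delta\le0.38$ for HBROTP$\omega$.

Large momentum requires two facts about scalar recursions. Define
$$c_{-1}=0,\qquad c_0=1,\qquad c_{j+1}=ac_j-\beta c_{j-1}.$$
Let $L$ be the least $j\ge1$ with $c_j\le0$, and let $L=\infty$ if there is none. Set
$$\Gamma(\theta)=\sum_{0\le j<L}c_j\theta^{-j},\qquad \Lambda=\begin{cases}1,&\beta\le1,\\ \beta^{L/2},&\beta>1.\end{cases}$$
Let $\lambda=0$ if $L<\infty$, and $\lambda=(a+\sqrt{a^2-4\beta})/2$ otherwise. We also use the quadratic form $Q(s,t)=s^2-ast+\beta t^2$, which satisfies
$$Q(as-\beta t,s)=\beta\,Q(s,t).\tag{4.1}$$

**Lemma 7.** *(i) If $a\le0$, then $L=1$. If $0<a<2\sqrt\beta$, then $L=\lceil\pi/\psi\rceil-1$, where $\psi=\arccos\frac a{2\sqrt\beta}$. In all other cases $L=\infty$, and these include $\beta\ge(1+\sqrt\alpha)^2$.*

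*(ii) If $\beta<(1+\sqrt\alpha)^2$, then $\lambda<1$, $\Lambda<\infty$, the function $\Gamma$ is finite and continuous on $(\lambda,1]$, and*
$$\Gamma(1)\le1+\frac{2\sqrt{1+\beta}}\alpha\,\Lambda .$$

*Proof.* (i) We have $c_1=a$. If $0<a<2\sqrt\beta$, then $c_j=\beta^{j/2}\sin((j+1)\psi)/\sin\psi$. In the remaining cases $s^2-as+\beta$ has roots $\lambda_+>0$ and $\lambda_-\in[0,\lambda_+]$, and $c_j=\sum_{i=0}^j\lambda_+^i\lambda_-^{j-i}>0$. Finally, $a\ge2\sqrt\beta$ is equivalent to $|1-\sqrt\beta|\ge\sqrt\alpha$.

(ii) Suppose first that $L=\infty$. By (i), $\sqrt\beta\le1-\sqrt\alpha<1$. The polynomial $s^2-as+\beta$ is nonpositive at $\sqrt\beta$ and equals $\alpha>0$ at $1$, so $\lambda<1$. Moreover $c_j\le(j+1)\lambda^j$, and summing the recursion gives $\Gamma(1)=1/\alpha$.

If $L<\infty$, only the bound on $\Gamma(1)$ needs proof. For $a\le0$ we have $\Gamma(1)=1$. For $a>0$, summing the recursion over $0\le j<L$ gives
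$$\alpha\Gamma(1)=1-c_L+\beta c_{L-1}.$$
Since $c_L\le0<c_{L-1}$, identity (4.1) gives $c_L^2+\beta c_{L-1}^2\le Q(c_L,c_{L-1})=\beta^L$. By the Cauchy–Schwarz inequality, $\alpha\Gamma(1)\le1+\sqrt{1+\beta}\,\beta^{L/2}$. $\square$

The next lemma says that a recursion clipped at zero depends only on its last $L$ inputs.

**Lemma 8.** *Let $t_p,\zeta_p\ge0$ and $t_0=t_1=0$. Suppose that*
$$t_{p+1}\le\max\{0,\ at_p-\beta t_{p-1}+\zeta_p\}\qquad(p\ge1).$$
*Then $t_{p+1}\le\sum_{0\le j<\min\{L,p\}}c_j\zeta_{p-j}$ for $p\ge1$.*

*Proof.* We may assume $t_{p+1}>0$. Let $l$ be the least positive integer such that $l=L$ or $t_{p+1-l}=0$. Then $l\le\min\{L,p\}$. For $0\le j<l$, both $c_j$ and $t_{p+1-j}$ are positive, and so
$$c_jt_{p+1-j}\le c_j(at_{p-j}-\beta t_{p-j-1}+\zeta_{p-j}).$$
Adding these inequalities and using the recursion for $c_j$ gives
$$t_{p+1}\le c_lt_{p+1-l}-\beta c_{l-1}t_{p-l}+\sum_{0\le j<l}c_j\zeta_{p-j}.$$
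The first term on the right is nonpositive by the choice of $l$. The second is nonpositive because $c_{l-1}>0$. $\square$

We can now prove the main error bounds.

**Theorem 2.** *Let $y=Ax+\nu$, $\alpha>0$ and $\omega\ge1$.*

*(i) For HBROT$\omega$, assume $0\le\beta<(1+\sqrt\alpha)^2$. For $\theta\in(\lambda,1]$ put*
$$K(\theta)=1+\frac{(1+|a|+\beta)\,\Gamma(\theta)}{\theta^2},\qquad\gamma(\theta)=\frac{\theta}{(3\alpha+8\omega)K(\theta)}.$$

*(ii) For HBROTP$\omega$, allow any $\beta\ge0$. For $\theta\in(0,1]$ put*
$$K(\theta)=1+\frac{2(2+6\alpha+3\beta+8\omega)}{\min\{\alpha,1\}\,\theta^3},\qquad\gamma(\theta)=\frac1{K(\theta)}.$$

*In either case $\gamma(1)>0$. If $\delta_{3k}<\gamma(1)$, then $\delta_{3k}<\gamma(\theta)$ for some $\theta<1$. For every such $\theta$ and all $p\ge0$,*
$$\|x^p-x_S\|\le K(\theta)\,\theta^{p-1}R+\frac{\sqrt{1+\delta_{3k}}}{\gamma(\theta)-\delta_{3k}}\,\|\nu'\|.\tag{4.2}$$

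*Proof.* The function $\gamma$ is positive and continuous, by Lemma 7 in case (i). Hence a suitable $\theta$ exists. Write $K=K(\theta)$ and $\gamma=\gamma(\theta)$. In both cases $\gamma\le1/(16\omega)$, so Lemma 6(ii) applies. Define
$$s_p=\theta^{p-1}R+\frac{\tau}{K(\gamma-\delta)}.$$
Then (4.2) says that $\|h^p\|\le Ks_p$. We shall use
$$s_{p+1}\le s_p\le\theta^{-1}s_{p+1},\qquad \delta Ks_p+\tau\le\gamma Ks_p.\tag{4.3}$$
For $p\ge1$ let
$$D^{p+1}=x_S-\Pi(u^p),\qquad\eta^{p+1}=x^\sharp-\Pi(u^p),$$
where $x^\sharp$ is the vector computed at iteration $p$.

**(i)** Set $D^0=D^1=0$, $\eta^0=h^0$ and $\eta^1=h^1$. Then $h^p=\eta^p-D^p$ for all $p\ge0$. By (2.1),
$$(x_S-u^p)_S=aD^p-\beta D^{p-1}-\zeta^p,\qquad\zeta^p=(a\eta^p-\beta\eta^{p-1}+r^p)_S .$$
If $i\in S$ and $x_i\neq0$, then $|D_i^p|=\operatorname{sgn}(x_i)D^p_i$, and
$$|D^{p+1}_i|\le\max\{0,\ \operatorname{sgn}(x_i)(x_i-u^p_i)\}\le\max\{0,\ a|D_i^p|-\beta|D_i^{p-1}|+|\zeta_i^p|\}.$$
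All other entries of $D^{p+1}$ vanish. Applying Lemma 8 to each coordinate and then the triangle inequality, we obtain
$$\|D^{p+1}\|\le\sum_{0\le j<\min\{L,p\}}c_j\|\zeta^{p-j}\|.\tag{4.4}$$

We prove by induction that
$$\|\eta^l\|\le s_l,\qquad\|D^l\|\le(K-1)s_l .$$
These inequalities imply $\|h^l\|\le Ks_l$, and they hold for $l=0,1$. Assume them for all $l\le p$. By (4.3), $\rho_l\le\gamma Ks_l$, and so $\alpha\rho_l\le s_l$. Therefore
$$\|\zeta^l\|\le(1+|a|+\beta)s_{l-1}\qquad(1\le l\le p).$$
Since $s_{p-j-1}\le\theta^{-j-2}s_{p+1}$, inequality (4.4) gives $\|D^{p+1}\|\le(K-1)s_{p+1}$. Lemma 6(ii) and (4.3) then give
$$\|\eta^{p+1}\|\le3\alpha\gamma Ks_p+8\omega\gamma Ks_{p+1}\le(3\alpha+8\omega)\gamma K\theta^{-1}s_{p+1}=s_{p+1}.$$
This completes the induction.

**(ii)** Put $\alpha_0=\min\{\alpha,1\}$ and $K_0=2+6\alpha+3\beta+8\omega$. Set $T_0=T_1=N$ and $\xi^p=(h^p)_{T_p}$. Then $h^p=\xi^p-x_{S\setminus T_p}$ for all $p\ge0$. By (2.1), for $i\in S$,
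$$u_i^p=\chi_ix_i+\zeta_i^p,\qquad\text{where now }\ \zeta^p=(a\xi^p-\beta\xi^{p-1}+r^p)_S$$
and
$$\chi_i=\begin{cases}1,&i\in T_p\cap T_{p-1},\\ 1+\beta,&i\in T_p\setminus T_{p-1},\\ \alpha,&i\notin T_p\cup T_{p-1},\\ \alpha-\beta,&i\in T_{p-1}\setminus T_p.\end{cases}$$
It follows that
$$|x_i|-|D^{p+1}_i|=|\Pi(u^p)_i|\ge\min\{\chi_i,1\}|x_i|-|\zeta^p_i|\qquad(i\in S).\tag{4.5}$$

In particular $|D_i^{p+1}|\le|\zeta_i^p|$ on $S\cap T_p$, while $|D_i^{p+1}|\le|x_i|=|h_i^p|$ on $S\setminus T_p$. Thus $\|D^{p+1}\|\le\|h^p\|+\|\zeta^p\|$. By Lemma 6(ii) and $8\omega\delta\le1/2$,
$$Z_p:=\|\zeta^p\|+\|\eta^{p+1}\|\le\tfrac32\|\zeta^p\|+(3\alpha+8\omega)\rho_p.\tag{4.6}$$

For $i\in S\setminus T_{p+1}$ we have $x_i^\sharp=0$, so (4.5) yields
$$\min\{\chi_i,1\}|x_i|\le|\zeta_i^p|+|\eta_i^{p+1}|.$$
Let $J_p=S\cap(T_{p-1}\setminus T_p)$ be the set of indices that have just been dropped, and note that $J_1=\emptyset$. We have $\chi_i\ge1$ on $J_{p+1}$ and $\chi_i\ge\alpha_0$ on $S\setminus J_p$. Hence
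$$\|x_{J_{p+1}}\|\le Z_p,\qquad\|x_{S\setminus T_{p+1}}\|\le Z_p/\alpha_0+\|x_{J_p}\|.\tag{4.7}$$

We prove by induction that
$$\|\xi^l\|\le s_l,\qquad \|h^l\|\le Ks_l.$$
This holds for $l=0,1$. Assume it for all $l\le p$. Since $\gamma K=1$, (4.3) gives $\rho_l\le s_l$. For $1\le l\le p$ we therefore have
$$\|\zeta^l\|\le(|a|+\beta+\alpha)s_{l-1}\le(1+2\alpha+2\beta)s_{l-1},$$
and (4.6) gives $Z_l\le K_0s_{l-1}$. By (4.7),
$$\|x_{S\setminus T_{p+1}}\|\le K_0\big(\alpha_0^{-1}\theta^{-2}+\theta^{-3}\big)s_{p+1}\le(K-1)s_{p+1}.$$
Lemma 3 gives $\|\xi^{p+1}\|\le\delta\|h^{p+1}\|+\tau$. Together with (4.3), this implies
$$(1-\delta)\|h^{p+1}\|\le(K-1)s_{p+1}+\tau\le(1-\delta)Ks_{p+1}.$$
Thus $\|h^{p+1}\|\le Ks_{p+1}$, and then $\|\xi^{p+1}\|\le\rho_{p+1}\le s_{p+1}$. $\square$

**Remark 2.** If $x$ is $k$-sparse and $\nu=0$, then (4.2) gives geometric convergence to $x$. For $\omega=1$, part (ii) covers $(\alpha,\beta)=(5,0.2)$ when $\delta_{3k}\le1/83$, and $(1,0.8)$ when $\delta_{3k}\le1/38$. These constants are small, and we have not optimized them. The next section shows that the dependence on $\beta$ is optimal.

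## 5 Sharpness of the conditions

### 5.1 A family of test problems

Let $k\ge2$ and $0<\varepsilon<1$. Let $C\in\mathbb R^{(\ell-1)\times\ell}$ satisfy $C^TC=I-\mathbf e\mathbf e^T/\ell$, and define
$$P=\begin{pmatrix}1&-\varepsilon\\-\varepsilon&1\end{pmatrix},\qquad A=\begin{pmatrix}P^{-1/2}&0\\0&C\end{pmatrix},\qquad x=(1,1,0,\dots,0)^T,\qquad y=Ax.\tag{5.1}$$
The eigenvalues of $P^{-1}$ are $1/(1\pm\varepsilon)$, and $\delta_{3k}(C)\le3k/\ell$. We fix $\ell>3k/\varepsilon$. Then $m<n$, $n>3k$ and
$$\delta_{3k}=\frac{\varepsilon}{1-\varepsilon}.$$

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb R^2$. Put
$$\Omega=\{g\in[0,1]^2:\ g_1g_2=0\},\qquad X(g)=x-(Pg,0).$$
In this section $\{i,j\}=\{1,2\}$.

**Lemma 9.** *Suppose $x^{p-1}=X(g^{p-1})$ and $x^p=X(g^p)$ with $g^{p-1},g^p\in\Omega$. Then, for every $\omega$, we have $x^\sharp=X(g^\sharp)$ with $g^\sharp\in\Omega$, where*
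$$g_i^\sharp=\operatorname{median}\{0,q_i,1\},\qquad q_i=ag_i^p-\beta g_i^{p-1}+\varepsilon\big[\beta g_j^{p-1}-(1+\beta)g_j^p\big].\tag{5.2}$$

*Proof.* We have $A^T(y-AX(g))=(g,0)$. Hence $u^p=x-(q,0)$, where
$$q=Pf-\alpha g^p,\qquad f=(1+\beta)g^p-\beta g^{p-1}.$$
This $q$ agrees with (5.2). Since $2\le k\le\ell$, the first two entries of $w\in\mathcal P^k$ range over all of $[0,1]^2$. Thus $v^1=x-(d,0)$, where $d$ is the unique minimizer of $d^TP^{-1}d$ subject to each $d_i$ lying between $q_i$ and $1$.

If $q\le0$, then $d=0$, as claimed. Suppose $q_i>0$. We first check that $f_j\le0$. This is clear if $g_j^p=0$. Otherwise $g_i^p=0$, so $f_i\le0$, and $0<q_i=f_i-\varepsilon f_j$ forces $f_j<0$. Consequently
$$q_j+\varepsilon q_i=(1-\varepsilon^2)f_j-\alpha(g_j^p+\varepsilon g_i^p)\le0 .$$

In particular $q_j<0$, so (5.2) defines $g^\sharp=t\mathbf e_i$ with $t=\min\{q_i,1\}$. Consider $d=Pg^\sharp$. The entry $d_i=t$ is the left endpoint of its interval, and $d_j=-\varepsilon t\in[q_j,1]$. The gradient of the objective at $d$ is $2t\mathbf e_i$, so $d$ is the minimizer.

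Each later compression minimizes the same function over a sub-box containing $v^1$. Hence $v^\omega=v^1$. This vector is $2$-sparse, so $\mathcal H_k$ leaves it unchanged. $\square$

### 5.2 Failure of convergence

In the following examples, each time the error in one coordinate is removed, the momentum creates an error in the other.

**Theorem 3.** *Consider the problem (5.1), with any $\alpha>0$ and $\omega\ge1$.*

*(i) Suppose $\beta>1$, and either $L=\infty$, or $2\le L<\infty$ and $\varepsilon^2\beta^{L-1}\ge6$. For every $t_0\in(0,1]$, HBROT$\omega$ started from $x^0=x^1=X(t_0\mathbf e_1)$ does not converge to $x$. In particular, if $\beta\ge(1+\sqrt\alpha)^2$, this happens for every $\varepsilon\in(0,1)$.*

*(ii) Suppose $\varepsilon\beta\ge1$. Then HBROTP$\omega$ started from $x^0=x^1=X(\mathbf e_1)$ enters a cycle of period $4$ or $6$.*

*Proof.* **(i)** By Lemma 9, $x^p=X(g^p)$, where $g^{p+1}=g^\sharp$ is given by (5.2). Since $L\ge2$, we have $a>0$.

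Call $p$ *aligned* if $(g^{p-1},g^p)=(t'\mathbf e_j,t\mathbf e_j)$ for some $j$, with $t>0$ and $t'\ge0$. For such $p$ put $Q_p=Q(t,t')$. Formula (5.2) then reads
$$q_j=at-\beta t',\qquad q_i=\varepsilon[\beta t'-(1+\beta)t].$$
If $q_j>0$, then $p+1$ is aligned. If $q_j\le0$, call $p$ a *switch*. In that case $g^{p+1}=s\mathbf e_i$ for some $s\ge0$, and
$$g^{p+2}=\min\{1,\ as+\varepsilon\beta t\}\,\mathbf e_i\neq0,$$
so $p+2$ is aligned. Since $p=1$ is aligned, every $p\geq1$ is aligned or directly follows a switch.

Suppose that $g^p\to0$. Then the truncation at $1$ in (5.2) is inactive for all large $p$, and we consider only such $p$.

*Case 1: there are finitely many switches.* Eventually $g^p=t_p\mathbf e_j$ with $t_p>0$ and $t_{p+1}=at_p-\beta t_{p-1}$. Nonreal characteristic roots have modulus $\sqrt\beta>1$. Real roots are positive and have product $\beta>1$. They lie on the same side of $1$, because $1-a+\beta=\alpha>0$, so both exceed $1$. In either situation a nonzero solution cannot tend to zero, which is a contradiction.

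*Case 2: there are infinitely many switches.* Let $p$ be a switch, with $s,t,t'$ as above. Since $s=\max\{0,q_i\}$ and $\beta>1$,
$$\sqrt\beta\,t'\le\frac{s/\varepsilon+(1+\beta)t}{\sqrt\beta}\le \frac s\varepsilon+2\sqrt\beta\,t .$$
The Cauchy–Schwarz inequality gives
$$Q_p\le t^2+\beta t'^2\le6\big(s^2/\varepsilon^2+\beta t^2\big).$$
On the other hand,
$$Q_{p+2}=(as+\varepsilon\beta t)\,\varepsilon\beta t+\beta s^2\ge\beta\varepsilon^2\big(s^2/\varepsilon^2+\beta t^2\big)>0 .$$
Hence $Q_{p+2}\ge\beta\varepsilon^2Q_p/6$.

By induction on $l$,
$$g^{p+1+l}=(sc_l+\varepsilon\beta t\,c_{l-1})\,\mathbf e_i\qquad(0\le l<L),$$
since the coefficient is positive for $1\le l<L$. If $L=\infty$, there is no further switch, which is a contradiction. Otherwise the next switch $p'$ satisfies $p'\ge p+L$. By (4.1), $Q_{p'}=\beta^{p'-p-2}Q_{p+2}>0$, and so
$$Q_{p'}\ge\beta^{L-2}Q_{p+2}\ge\frac{\varepsilon^2\beta^{L-1}}6\,Q_p .$$
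Along the switches, $Q_p$ is therefore eventually positive and nondecreasing. This contradicts $g^p\to0$.

The last assertion of (i) follows from Lemma 7(i).

**(ii)** If $g^\sharp=\mathbf e_i$, then $X(g^\sharp)$ has support $\{j\}$ and satisfies the normal equation there. The pursuit step leaves it unchanged. For every other $g^\sharp\in\Omega$ the support is $\{1,2\}$, and the pursuit step returns $x=X(0)$.

By (5.2) and $\varepsilon\beta\ge1$, the map $(g^{p-1},g^p)\mapsto g^{p+1}$ therefore satisfies
$$(\mathbf e_i,\mathbf e_i)\mapsto0,\qquad(\mathbf e_i,0)\mapsto\mathbf e_j,\qquad(0,\mathbf e_j)\mapsto\begin{cases}\mathbf e_j,&a\ge1,\\0,&a<1.\end{cases}$$
The sequence repeats the block $\mathbf e_1,\mathbf e_1,0,\mathbf e_2,\mathbf e_2,0$ if $a\ge1$, and the block $\mathbf e_1,0,\mathbf e_2,0$ if $a<1$. $\square$

### 5.3 The optimal RIP bounds

**Definition 2.** Fix $k,\alpha,\beta,\omega$. Let $\delta^*$ be the supremum of the numbers $\gamma\in[0,1]$ with the following property: whenever $\delta_{3k}<\gamma$, $x$ is $k$-sparse and $y=Ax$, every HBROT$\omega$ sequence with $k$-sparse initial points converges to $x$. Define $\delta^\sharp$ in the same way for HBROTP$\omega$.

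**Corollary 1.** *Let $k\ge2$, $\alpha>0$ and $\omega\ge1$.*

*(i) If $\beta\ge(1+\sqrt\alpha)^2$, then $\delta^*=0$. There is $c>0$, depending only on $\alpha$ and $\omega$, such that*
$$\frac c\Lambda\le\delta^*\le\frac{5(1+\sqrt\alpha)}\Lambda\qquad\text{for all }0\le\beta<(1+\sqrt\alpha)^2 .$$

*(ii) For all $\beta\ge0$,*
$$\frac{\min\{\alpha,1\}}{5+12\alpha+6\beta+16\omega}\le\delta^\sharp\le\frac3{1+\beta}.$$

*Proof.* The lower bounds follow from Theorem 2. In (i) we also use Lemma 7(ii) and the fact that $\beta$ and $|a|$ are bounded in terms of $\alpha$.

If $\beta\ge(1+\sqrt\alpha)^2$, let $\varepsilon\to0$ in Theorem 3(i). The upper bound in (i) is trivial for $\beta\le1$. For $1<\beta<(1+\sqrt\alpha)^2$ put $\varepsilon=\sqrt6\,\beta^{-(L-1)/2}$. If $\varepsilon\le1/2$, then $L\ge2$, and Theorem 3(i) gives $\delta^*\le\varepsilon/(1-\varepsilon)\le2\varepsilon$. If $\varepsilon>1/2$, then $\delta^*\le1<2\varepsilon$. In both cases $\delta^*\le2\sqrt{6\beta}/\Lambda$, which implies the stated bound.

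The upper bound in (ii) is trivial for $\beta\le2$. For $\beta>2$, Theorem 3(ii) with $\varepsilon=1/\beta$ gives $\delta^\sharp\le1/(\beta-1)\le3/(1+\beta)$. $\square$

**Remark 3.**

(i) The bound $\delta^*$ is exponentially small near the critical momentum. Fix $\alpha$ and $\omega$, and let $\Delta=(1+\sqrt\alpha)^2-\beta\downarrow0$. Then $\psi^2\sim\sqrt\alpha\,\Delta/(1+\sqrt\alpha)^2$. Lemma 7(i) and Corollary 1 give
$$\ln\frac1{\delta^*}\sim\frac{\pi(1+\sqrt\alpha)\ln(1+\sqrt\alpha)}{\alpha^{1/4}\sqrt\Delta}.$$

(ii) Momentum accelerates HBROT$\omega$ at any fixed step size $\alpha<1$ when $\delta$ is small. If $\beta=0$, then (5.2) gives $g^{p+1}=(1-\alpha)g^p$ for every $\varepsilon$. The worst-case rate is therefore at least $1-\alpha$, however small $\delta$ is. If $(1-\sqrt\alpha)^2<\beta<(1+\sqrt\alpha)^2$, then $L<\infty$ and $\gamma(\theta)\ge\gamma(1)\theta^{L+2}$. Theorem 2 then gives the rate $O(\delta^{1/(L+2)})$, which tends to zero with $\delta$.

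(iii) The orbits in Theorem 3 may pass through $x$ and leave it again, but two consecutive iterates never both equal $x$. For $k\ge4$, take two copies of the block $P^{-1/2}$ and run them one step out of phase. The subproblems separate, and no iterate of the combined problem equals the solution.

## 6 Conclusions

For $k\ge2$, HBROT$\omega$ admits an RIP-based error bound exactly when $\beta<(1+\sqrt\alpha)^2$, and HBROTP$\omega$ admits one for every step size and momentum. For fixed $\alpha$ and $\omega$, the sufficient bounds on $\delta_{3k}$ match the counterexamples up to constant factors over the whole momentum range. We have not determined the best constants or their optimal dependence on $\alpha$ and $\omega$. The counterexamples use nonzero initial points, so they leave open whether the start $x^0=x^1=0$ permits a larger range.

## References

1. A. Argyriou, R. Foygel, N. Srebro, Sparse prediction with the $k$-support norm, *Adv. Neural Inf. Process. Syst.* 25 (2012).
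2. T. Blumensath, M. E. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.* 27 (2009).
3. T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory* 60 (2014).
4. E. J. Candès, T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory* 51 (2005).
5. P. M. Ebert, J. E. Mazo, M. G. Taylor, Overflow oscillations in digital filters, *Bell Syst. Tech. J.* 48 (1969).
6. S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.* 49 (2011).
7. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
8. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).
9. S. Mukhopadhyay, D. Mukherjee, Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding, arXiv:2606.09382.
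10. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964).
11. J. Shen, P. Li, A tight bound of hard thresholding, *J. Mach. Learn. Res.* 18 (2018).
12. Z.-F. Sun, Y.-B. Zhao, J.-C. Zhou, Z.-H. Huang, Dynamic thresholding algorithm with memory for linear inverse problems, arXiv:2411.08284.
13. Z.-F. Sun, J.-C. Zhou, Y.-B. Zhao, Heavy-ball-based optimal thresholding algorithms for sparse linear inverse problems, arXiv:2305.03247.
14. Z.-F. Sun, J.-C. Zhou, Y.-B. Zhao, N. Meng, Heavy-ball-based hard thresholding algorithms for sparse signal recovery, *J. Comput. Appl. Math.* 430 (2023), 115264.
15. Y.-B. Zhao, Optimal $k$-thresholding algorithms for sparse optimization problems, *SIAM J. Optim.* 30 (2020).
16. Y.-B. Zhao, Z.-Q. Luo, Analysis of optimal thresholding algorithms for compressed sensing, *Signal Process.* 187 (2021).
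17. Y.-B. Zhao, Z.-Q. Luo, Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms, arXiv:2007.01451.
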